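# Well-Separated Spherical Designs and the Sharp Threshold for Recovery of Random Sparse Signals on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly placed spikes on a spherical design can be recovered from the $m=(L+1)^2$ Fourier coefficients of degree at most $L$. The grid is any spherical $2L$-design on $\mathbb S^2$ with separation at least $\nu/L$, and the support is a random set of at most $(1-\varepsilon)m$ nodes, with $\nu,\varepsilon>0$ fixed. The amplitudes are independent, with bounded densities and exponential tails. We prove that, with probability tending to one as $L\to\infty$, the signal is the unique global $\ell_q$ minimizer for all $q$ below a constant multiple of $1/\log L$. It is also found by a polynomial time algorithm. Both methods tolerate arbitrary noise of sufficiently small inverse polynomial size and amplify it by at most a power of $L$. No method recovers more than $m$ such spikes, so the threshold is sharp. The main step is an interpolation theorem for random subsets of a well-separated design, which needs neither symmetry nor general position. We also give two negative results, valid at any fixed positive ratio of spikes to coefficients. Every fixed $q\in(0,1]$ fails for Gaussian amplitudes if the strength of the design exceeds $2L$ by a fixed factor. On the standard tensor product grids, uniformly random supports are exponentially ill conditioned.

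**Key words.** sparse recovery, spherical design, nonconvex minimization, super-resolution, sharp threshold, reverse hypercontractivity

**AMS subject classifications.** 94A12, 90C26, 65D32, 41A05, 60E15

## 1. Introduction.

Point sources on the unit sphere $\mathbb S^2\subset\mathbb R^3$ are often observed only through spherical harmonics of low degree, for example in astronomy, geophysics, and acoustics. A basic question is how many sources can be recovered from a given number of such measurements.

Let $\mathbb P_\ell$ be the space of real spherical polynomials of degree at most $\ell$, where $\ell\ge0$ need not be an integer. Put $m=\dim\mathbb P_L=(L+1)^2$. Let $e_1,\dots,e_m$ be a basis of $\mathbb P_L$ consisting of spherical harmonics, orthonormal for the normalized surface measure. A set $\mathcal X$ of $n$ nodes is a *spherical $t$-design* [7] if every $f\in\mathbb P_t$ has the same mean over $\mathcal X$ as over $\mathbb S^2$. A signal $v=(v_x)_{x\in\mathcal X}$ with support $J$ is observed through

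$$c=Av+\eta,\qquad A_{ix}=n^{-1/2}e_i(x),\qquad \|\eta\|_2\le\sigma. \tag{1}$$

If $\mathcal X$ is a $2L$-design, then $AA^T=I$.

Chen and Womersley [6] proposed to use a design as the grid and to recover $v$ by solving

$$\min\ \|u\|_q^q:=\sum_{x\in\mathcal X}|u_x|^q\qquad\text{s.t.}\quad\|Au-c\|_2\le\sigma \tag{2}$$

with $0<q<1$. They observed that the usual sufficient conditions of compressed sensing fail for $A$. Their error bound assumes a null space inequality, and it leaves open which sparsity levels can be recovered. Their experiments use Gaussian amplitudes at 120 random nodes with $m=256$. In this regime the number of spikes is comparable to the number of measurements, and spikes occupy neighboring nodes.

Other guarantees for the sphere do not cover this regime. Bendory, Dekel, and Feuer [1, 2], following Candès and Fernandez-Granda [5], require the support to be separated by a sufficiently large multiple of $1/L$. Bendory and Eldar [3] allow clusters of controlled size but require positive amplitudes. The algebraic method of Dokmanić and Lu [8] recovers fewer than $L$ spikes. Prony's method [15] needs interpolation on the support in degree about $L/2$, which limits it to about $m/4$ spikes.

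On the line, stable recovery is governed by the density of the support [9]. On the sphere, a density bound is necessary for stable interpolation [16], and special sets approach it [17], but general sufficient conditions rely on separation [14, 18]. Estimates for random subdictionaries [25] need small coherence, which fine grids lack. One measurement per spike is known to suffice asymptotically for suitable random matrices [26], and with an efficient algorithm for spatially coupled ones [10]. The matrix in (1), however, is deterministic and may have many singular submatrices.

*Example 1.1.* The restriction of $\mathbb P_L$ to a circle has dimension $2L+1$. If $2L+2$ nodes lie on a circle, they support a nonzero vector in the null space of $A$. Splitting this vector gives two different signals with at most $L+1$ spikes each and the same data. For $L=1$ this happens on the octahedron, which is a 3-design.

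We work under the following assumptions, in which $\nu\in(0,1]$, $\varepsilon\in(0,1)$, and $M\ge1$ are fixed.

**Assumption 1.1.** *$\mathcal X$ is a spherical $2L$-design, and distinct nodes have geodesic distance $\operatorname{dist}(x,y)\ge\nu/L$.*

**Assumption 1.2.** *The nodes belong to $J$ independently, each with probability at most $(1-\varepsilon)m/n$. We have $v_x=\xi_x$ on $J$ and $v_x=0$ elsewhere. The $\xi_x$ are independent of each other and of $J$, have densities bounded by $M$, and satisfy $P(|\xi_x|>t)\le Me^{-t/M}$ for all $t\geq0$.*

When $\nu$ is small enough, designs satisfying Assumption 1.1 exist for every $L$ [4]. Assumption 1.2 includes Gaussian amplitudes. Our recovery theorems also hold for uniformly random supports of any prescribed size up to $(1-\varepsilon)m$ (Remark 4.1), which is the model used in the experiments of [6].

Our main result is that every such design attains the limit of one measurement per spike. Given $\alpha>0$, there is $K=K(\nu,\varepsilon,M,\alpha)$ such that, for large $L$ and with probability at least $1-L^{-\alpha}$,

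$$\|\hat v-v\|_2\le L^K\sigma\qquad\text{whenever}\quad\|\eta\|_2\le\sigma\le L^{-K}. \tag{3}$$

Here $\hat v$ may be any global minimizer of (2) with $q\le1/(K\log L)$ (Theorem 4.2). Although $\ell_q$ minimization is NP-hard in general [12], $\hat v$ may also be the output of a polynomial time algorithm (Theorem 5.2). The factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$. These statements are asymptotic, and the constants given by the proofs are large.

Both theorems rest on Theorem 3.4, which gives interpolation with polynomial bounds on random sets of up to $(1-\varepsilon)m$ nodes. Its proof combines a threshold statement at each node with a dimension count. This plan is familiar from the proof that Reed–Muller codes achieve capacity [13], and comparison of nested spaces is used for a similar purpose in [22]. Those arguments depend on a large symmetry group, which a design need not have. We obtain the threshold from products of polynomials and reverse hypercontractivity [19]. The equal cubature weights then show that no node reaches its threshold too early.

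Section 2 contains deterministic estimates for Lagrange polynomials, and section 3 proves the interpolation theorem. Problem (2) is treated in section 4 and the algorithm in section 5. Section 6 shows what fails for fixed $q$ and for tensor product nodes.

## 2. Lagrange polynomials on spherical designs.

Assumption 1.1 holds throughout sections 2–5. The letter $C$ denotes a constant that may change from line to line and never depends on $L$ or on the particular design. In this section it depends only on $\nu$. Put

$$d(x,y)=L\operatorname{dist}(x,y),\qquad B(x,r)=\{y\in\mathcal X:d(x,y)\le r\},\qquad p_*=L^2/n.$$

Comparing areas, and using $n\ge m$, we get

$$|B(x,r)|\le C(1+r)^2,\qquad 1/C\le p_*\le1. \tag{4}$$

For $h\in\mathbb R^{\mathcal X}$ let $\langle h,f\rangle=\sum_xh_xf(x)$. If $f=\sum_i\hat f_ie_i\in\mathbb P_L$, then $\langle h,f\rangle=\sqrt n\,\hat f^TAh$. Hence

$$|\langle h,f\rangle|\le\sqrt n\,\|Ah\|_2\|f\|_2\le\sqrt n\,\|Ah\|_2\|f\|_\infty, \tag{5}$$

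where norms of functions refer to $\mathbb S^2$ with normalized measure.

Let $S\subset\mathcal X$, and let $x$ be a node, not necessarily in $S$. A *Lagrange polynomial of $S$ at $x$* is a polynomial $f$ with $f(x)=1$ and $f=0$ on $S\setminus\{x\}$. Define

$$\Phi_x(S,\beta)=\min\{\log\|f\|_\infty:\ f\in\mathbb P_{\beta L}\text{ is a Lagrange polynomial of $S$ at $x$}\},$$

with $\min\emptyset=\infty$. This quantity is nonnegative, nondecreasing in $S$, and nonincreasing in $\beta$. Multiplying polynomials gives

$$\Phi_x(S\cup T,\beta+\gamma)\le\Phi_x(S,\beta)+\Phi_x(T,\gamma). \tag{6}$$

We localize polynomials with powers of the Fejér kernel. Given $x\in\mathbb S^2$, $\ell>0$, and an integer $k\ge1$, let $j=\lfloor\ell/k\rfloor+1$ and $\theta=\operatorname{dist}(x,y)$. The function $\psi(y)=\big(\sin(j\theta/2)/(j\sin(\theta/2))\big)^{2k}$ satisfies

$$\psi\in\mathbb P_\ell,\qquad\psi(x)=1,\qquad0\le\psi(y)\le\min\Big\{1,\Big(\frac{\pi k}{\ell\theta}\Big)^{2k}\Big\}. \tag{7}$$

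When $\gamma>0$ has been fixed, $\psi_{x,\rho}$ denotes this function for $\ell=\gamma L$ and $k=\lfloor\gamma\rho/(\pi e)\rfloor$. Then $\psi_{x,\rho}(y)\le e^{-2k}(\rho/d(x,y))^{2k}$. By (4), for $\rho\ge\rho_0(\gamma,\nu)$,

$$\sum_{y\in\mathcal X\setminus B(x,\rho)}d(x,y)^3\,\psi_{x,\rho}(y)\le C\rho^5e^{-2k}\le e^{-\gamma\rho/5}. \tag{8}$$

Part (i) of the next lemma is standard; compare [14].

**Lemma 2.1.** (i) *There is an absolute constant $C_0$ such that a finite subset of $\mathbb S^2$ with separation at least $\theta$ has, at each of its points, a Lagrange polynomial $f\in\mathbb P_{C_0/\theta}$ with $\|f\|_\infty\le3$.*

(ii) *Let $0<\gamma\le1/2$, and let $k$ be an integer with $1\le k\le\gamma L/C$. If $x\in\mathcal X$, $T\subset\mathcal X$, and $|T|\le k$, then $\Phi_x(T,\gamma)\le Ck\log(1/\gamma)$.*

(iii) *Let $\gamma,k,x$ be as in* (ii), *and let $\rho>0$. If $T\subset\mathcal X$ and $|T\cap B(y,\rho)|\le k$ for all $y\in T\cup\{x\}$, then $\Phi_x(T,\gamma+C_0k/\rho)\le Ck\log(1/\gamma)$.*

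*Proof.* (i) Center the function (7), with $k=2$ and $\ell=C_0/\theta$, at each point $y$ of the set, and call it $\psi_y$. A cap of radius $2^j\theta$ contains $O(4^j)$ of these points. So, if $C_0$ is large, the sum of $\psi_y(z)$ over the points with $\operatorname{dist}(y,z)\ge\theta/2$ is at most $1/2$ for every $z\in\mathbb S^2$. At most one point is closer to $z$, and thus $\sum_y\psi_y\le3/2$. By diagonal dominance, the interpolation problem has a solution $\sum_ya_y\psi_y$ with all $|a_y|\le2$.

(ii) Take $x$ as the north pole, and let $\mu=L/k\geq1$ and $\theta=\operatorname{dist}(x,y)$. Dilation by $\mu$ in stereographic coordinates is the map

$$\Psi(y)=\frac{\big(\mu y_1,\ \mu y_2,\ \cos^2\frac\theta2-\mu^2\sin^2\frac\theta2\big)}{H(y)},\qquad H(y)=\cos^2\tfrac\theta2+\mu^2\sin^2\tfrac\theta2\le1+\mu^2\theta^2.$$

Its numerator and denominator are affine in $y$. It fixes $x$ and satisfies $|\Psi(y)-\Psi(z)|=\mu|y-z|/\sqrt{H(y)H(z)}$.

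The images of the nodes with $\theta\le1/\mu$ are therefore separated by at least $\nu/(\pi k)$, and we apply (i) to them. If $y\in T$ has $\theta>1/\mu$, then $\mu\tan(\theta/2)>1/2$, so $1-x\cdot\Psi(y)>2/5$. For each such $y$ we multiply by the factor $z\mapsto(1-z\cdot\Psi(y))/(1-x\cdot\Psi(y))$. This gives a polynomial $g$ of degree at most $k'=\lceil\pi C_0k/\nu\rceil+k$ with

$$g(x)=1,\qquad g=0\text{ on }\Psi(T\setminus\{x\}),\qquad\|g\|_\infty\le3\cdot5^k.$$

Let $\psi$ be given by (7) with $\ell=\gamma L/2$ and with $k'$ in place of $k$. Then $f=H^{k'}(g\circ\Psi)\psi$ is a Lagrange polynomial of $T$ at $x$, of degree at most $k'+\gamma L/2\le\gamma L$. It satisfies

$$\|f\|_\infty\le3\cdot5^k\Big(1+\Big(\frac{2\pi k'}{\gamma k}\Big)^2\Big)^{k'}.$$

Since $k'\le Ck$, this proves (ii).

(iii) Apply (ii) to $T\cap B(x,\rho)$. Greedy coloring divides the rest of $T$ into $k$ classes, each of which, together with $x$, has separation at least $\rho/L$. Apply (i) to each class and use (6). ∎

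The next lemma is where the equal weights enter.

**Lemma 2.2.** *Let $U\subset\mathcal X$, $0<\beta\le1$, and $0<\theta<1$. For all nodes $x$, with at most*

$$\frac{|U|}{(1-\theta)\beta^2p_*}$$

*exceptions, there is $g\in\mathbb P_{\beta L}$ with $g(x)=1$, $g=0$ on $U$, and $\|g\|_\infty\le\theta^{-1/2}$.*

*Proof.* Let $G$ be the reproducing kernel of $\{f\in\mathbb P_{\beta L}:f=0\text{ on }U\}$, and let $G^\perp$ be that of its orthogonal complement in $\mathbb P_{\beta L}$. By the addition theorem,

$$G(y,y)+G^\perp(y,y)=m':=\dim\mathbb P_{\beta L}\ge\beta^2L^2\qquad(y\in\mathbb S^2).$$

The nonnegative function $G^\perp(y,y)$ belongs to $\mathbb P_{2L}$. Its mean is the dimension of the complement, which is at most $|U|$. As $\mathcal X$ is a design, $\sum_xG^\perp(x,x)\le n|U|$. Hence $G(x,x)\ge\theta m'$ except at no more than $n|U|/((1-\theta)m')$ nodes. At the other nodes take $g=G(x,\cdot)/G(x,x)$. By the Cauchy–Schwarz inequality, $g(y)^2\le G(y,y)/G(x,x)\le1/\theta$. ∎

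## 3. Interpolation on random sets of nodes.

We allow dependence over a bounded range, because section 5 applies the results to the set of mistakes made by a decoder.

**Definition 3.1.** *A random set $S\subset\mathcal X$ is $r$-local if there are independent real random variables $\omega=(\omega_y)_{y\in\mathcal X}$ such that, for each node $x$, the event $\{x\in S\}$ is determined by $(\omega_y)_{y\in B(x,r)}$.*

For $0<\delta<1$, let $T_\delta$ contain each node independently with probability $\delta$, independently of $\omega$. Let $\omega'$ be obtained from $\omega$ by replacing the coordinates in $T_\delta$ with independent copies. We use two known inequalities.

The first is reverse hypercontractivity. Write $Q_\delta f(\omega)=E[f(\omega')\mid\omega]$. Mossel, Oleszkiewicz, and Sen [19, Corollary 1.11] prove, in particular, that $E\log Q_sf\ge s^{-1}\log Ef^s$ for $0<s<1$ and positive $f$ on a finite product space. Choose $s$ with $(1-s)^2=1-\delta$, so that $s\ge\delta/2$. By Jensen's inequality,

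$$E[f(\omega)g(\omega')]=E[Q_sf\cdot Q_sg]\ge(Ef^s\,Eg^s)^{1/s}.$$

Letting $f$ and $g$ tend to indicator functions gives

$$P(\omega\in\mathcal E,\ \omega'\in\mathcal F)\ge\big(P(\mathcal E)P(\mathcal F)\big)^{2/\delta}. \tag{9}$$

Approximation by finite unions of boxes extends (9) to arbitrary events.

The second is Talagrand's inequality for control by two points [24, Theorem 3.1.1], in the following form. Suppose that a family $\mathcal G$ of sets satisfies $P(T_\delta\in\mathcal G)\ge1/2$. Then, with probability at least $1-4\cdot2^{-k}$, we have $T_\delta\subset T'\cup T''\cup T'''$ for some $T',T''\in\mathcal G$ and $|T'''|\le k$.

In what follows, $S$ is an $r$-local subset of a nonrandom set $Z\subset\mathcal X$, and

$$T^+=Z\cap\bigcup_{y\in T}B(y,r).$$

**Lemma 3.2.** *There is $C=C(\nu,r)$ with the following property. Let $0<\gamma\le1/2$, and suppose that $P(\Phi_x(T_\delta^+,\gamma)\le b)\ge1/2$. Then, for all $\beta>0$, $a\ge0$, and $1\le u\le\delta\gamma L/C$,*

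$$P\big(\Phi_x(S,\beta)\le a\big)\cdot P\Big(\Phi_x(S,\beta+3\gamma)>a+2b+\frac{Cu}{\delta}\log\frac1\gamma\Big)\le e^{-u}. \tag{10}$$

*Proof.* Apply Talagrand's inequality with $\mathcal G=\{T:\Phi_x(T^+,\gamma)\le b\}$ and $k=\lceil3u/\delta\rceil+2$. The map $T\mapsto T^+$ preserves unions and satisfies $|T^+|\le C|T|$. So (6) and Lemma 2.1(ii) show that

$$\Phi_x(T_\delta^+,3\gamma)\le2b+\frac{Cu}\delta\log\frac1\gamma$$

except with probability at most $e^{-2u/\delta}$.

Let $\mathcal E$ and $\mathcal F$ be the two events in (10). Locality gives $S(\omega')\subset S(\omega)\cup T_\delta^+$. By (6), the last display must fail whenever $\omega\in\mathcal E$ and $\omega'\in\mathcal F$. Now (9) gives $(P(\mathcal E)P(\mathcal F))^{2/\delta}\le e^{-2u/\delta}$. ∎

Fix $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, and consider the hypothesis

$$S\subset Z\text{ is $r$-local},\qquad|Z|\le N\le L^3,\qquad P(x\in S)\le(1-\varepsilon)\beta^2p_*\quad(x\in Z). \tag{11}$$

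Our bounds depend on $N$ rather than $L$, so they can be used in small caps. The condition $N\le L^3$ ensures that the upper restrictions on $k$ and $u$ in Lemmas 2.1 and 3.2 hold in every application below once $N$ is large.

**Lemma 3.3.** *If* (11) *holds and $N\ge N_0(\nu,r,\varepsilon,\beta)$, then*

$$P\big(\Phi_x(S,\beta)>(\log N)^{12}\big)\le N^{-2}\qquad\text{for all }x\in Z.$$

*Proof.* Put $\lambda=\log N$, $\gamma=\lambda^{-2}$, $\rho=\lambda^4$, and $\delta=\lambda^{-8}$. The binomial variable $|T_\delta\cap B(y,\rho+r)|$ has bounded mean, so it exceeds $2\lambda$ with probability at most $CN^{-2}$. Thus, with probability at least $1/2$, we have $|T_\delta^+\cap B(y,\rho)|\le C\lambda$ for all $y\in Z$. In that case Lemma 2.1(iii), applied with $\gamma/2$, gives $\Phi_x(T_\delta^+,\gamma)\le\lambda^2$ for all $x\in Z$.

Lemma 3.2 with $u=4\lambda$ now shows that, for all $x\in Z$, $\beta'>0$, and $a\ge0$,

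$$\min\Big\{P\big(\Phi_x(S,\beta')\le a\big),\ P\big(\Phi_x(S,\beta'+3\gamma)>a+\lambda^{10}\big)\Big\}\le N^{-2}. \tag{12}$$

For $0\le j\le j^*:=\lceil5\lambda/\varepsilon\rceil$, define

$$\beta_j=(1-\varepsilon/4)\beta+4j\gamma,\qquad a_j=2j\lambda^{10},$$

$$Z_j=\{x\in Z:\ P(\Phi_x(S,\beta_j)>a_j)>N^{-2}\}.$$

For large $N$ we have $\beta_{j^*}\le\beta$ and $a_{j^*}\le\lambda^{12}$. It therefore suffices to prove that $Z_{j^*}$ is empty.

Fix $j<j^*$. By the definition of these sets and by (12), with probability at least $1-2/N$,

$$\begin{aligned}\Phi_y(S,\beta_j)&\le a_j&&\text{for all }y\in Z\setminus Z_j,\\ \Phi_x(S,\beta_j+\gamma)&>a_j+\lambda^{10}&&\text{for all }x\in Z_{j+1}.\end{aligned} \tag{13}$$

Let $U=S\cap Z_j$. By averaging, we can fix an outcome for which (13) holds and

$$|U|\le\frac{(1-\varepsilon)\beta^2p_*|Z_j|}{1-2/N}.$$

We claim that every $x\in Z_{j+1}$ is exceptional in Lemma 2.2, applied with $U$, $\beta_j$, and $\theta=1/N$. Otherwise there is $g\in\mathbb P_{\beta_jL}$ with $g(x)=1$, $g=0$ on $U$, and $\|g\|_\infty\le\sqrt N$. Let $y\in S\setminus(U\cup\{x\})$. The first line of (13), together with (6) and Lemma 2.1(ii), gives a Lagrange polynomial $f_y\in\mathbb P_{(\beta_j+\gamma)L}$ of $S\cup\{x\}$ at $y$ with $\log\|f_y\|_\infty\le a_j+C\log\lambda$. Then

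$$f=g-\sum_{y\in S\setminus(U\cup\{x\})}g(y)f_y$$

is a Lagrange polynomial of $S$ at $x$ with $\log\|f\|_\infty\le a_j+2\lambda$. This contradicts the second line of (13).

Lemma 2.2 therefore yields, for large $N$,

$$|Z_{j+1}|\le\frac{(1-\varepsilon)|Z_j|}{(1-\varepsilon/4)^2(1-1/N)(1-2/N)}\le(1-\varepsilon/4)|Z_j|.$$

Hence $|Z_{j^*}|\le Ne^{-5\lambda/4}<1$. ∎

Applying Lemma 3.3 in small caps improves its bound to a polynomial one.

**Theorem 3.4.** *Let $\alpha>0$. There are $K$ and $N_0$, depending only on $\nu,r,\varepsilon,\beta,\alpha$, such that* (11) *and $N\ge N_0$ imply*

$$P\big(\Phi_x(S,\beta)\le K\log N\ \text{ for all }x\in Z\big)\ge1-N^{-\alpha}.$$

*Proof.* Put $\lambda=\log N$, $\rho=\lambda^2$, $\gamma=\varepsilon\beta/20$, and $\beta'=\beta-5\gamma$. Fix $y\in Z$. The set $Z'=Z\cap B(y,\rho)$ has at most $N'=\lambda^5$ elements.

Hypothesis (11) holds for $S\cap Z'\subset Z'$, with $(N',\beta',\varepsilon/2)$ in place of $(N,\beta,\varepsilon)$. Form $T_\delta^+$ relative to $Z'$. By (4), if $\delta$ is a sufficiently small constant, this set satisfies (11) with $(N',\gamma,1/2)$. Since $(\log N')^{12}\le\lambda$, Lemma 3.3 gives

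$$P\big(\Phi_y(S\cap Z',\beta')\le\lambda\big)\ge\tfrac12,\qquad P\big(\Phi_y(T_\delta^+,\gamma)\le\lambda\big)\ge\tfrac12.$$

Apply Lemma 3.2 with $u=(\alpha+2)\lambda$, and take a union bound over $y$. As $\gamma$ and $\delta$ are now constants, there is a constant $K'$ such that, with probability at least $1-N^{-\alpha}$,

$$\Phi_y\big(S\cap B(y,\rho),\beta'+3\gamma\big)\le K'\lambda\qquad\text{for all }y\in Z.$$

On this event, fix $x\in Z$ and let $S'=S\cup\{x\}$. For $y\in S'$, multiply the polynomial just obtained by a Lagrange polynomial of $\{x\}$ at $y$ from Lemma 2.1(ii), and by $\psi_{y,\rho}$. The product $g_y$ belongs to $\mathbb P_{\beta L}$. By (8),

$$g_y(y)=1,\qquad\|g_y\|_\infty\le CN^{K'},\qquad\sum_{z\in S'\setminus\{y\}}|g_y(z)|\le CN^{K'}e^{-\gamma\lambda^2/5}\le\tfrac12.$$

The matrix $(g_y(z))_{y,z\in S'}$ thus has an inverse $\Gamma$ whose absolute row sums are at most 2. Then $\sum_y\Gamma_{xy}g_y$ is a Lagrange polynomial of $S$ at $x$ with norm at most $2CN^{K'}$. ∎

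*Remark 3.1.* Take $Z=\mathcal X$, $N=n$, and $\beta=1$. By (5), the smallest singular value of the columns of $A$ indexed by $S$ is then at least $n^{-K-1}$, with probability at least $1-n^{-\alpha}$.

*Remark 3.2.* Suppose that the nodes are separated as before but carry a rule with positive weights $w_x$ that is exact on $\mathbb P_{2L}$, so that $\sum_xw_x=4\pi$. The same proofs give Lemma 2.2 and Theorem 3.4 with $p_*$ replaced by $L^2\min_xw_x/(4\pi)$, provided this quantity is bounded below. For given $n$, it is largest when the weights are equal.

## 4. Recovery by nonconvex minimization.

In this section and the next, Assumption 1.2 also holds, and we fix

$$\gamma=\varepsilon/32,\qquad\beta=1-4\gamma.$$

For large $L$ we have $(1-\varepsilon)m/n\le(1-\varepsilon/2)\beta^2p_*$. Hence Theorem 3.4 applies to $J\cap Z$ with $r=0$.

Suppose that a competing signal deletes a set $D$ of true spikes and creates a set $T$ of false ones. The next lemma provides a polynomial that detects the change, unless $T$ is larger than $D$ by a fixed factor.

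**Lemma 4.1.** *There is $\kappa=\kappa(\nu,\varepsilon)\in(0,1/4]$, and for each $\alpha>0$ there are $K_1$ and $N_0$ depending only on $\nu,\varepsilon,M,\alpha$, with the following property. Let $Z\subset\mathcal X$ with $|Z|\le N$ and $N_0\le N\le L^3$. For $x\in Z$, let $\psi_x\in\mathbb P_{\gamma L}$ be nonrandom with $\psi_x(x)=1$. Then, with probability at least $1-N^{-\alpha}$, for all $D\subset J\cap Z$ and $T\subset Z\setminus J$ with $|D|>(1-\kappa)|T|$ there is $F\in\mathbb P_L$ such that*

$$F=0\text{ on }T\cup\big((J\cap Z)\setminus D\big),\qquad\sum_{x\in D}v_xF(x)=1,\qquad|F|\le N^{K_1}\max_{x\in D}|\psi_x|\text{ on }\mathbb S^2. \tag{14}$$

*Proof.* Let $S=J\cap Z$. By Theorem 3.4, with probability at least $1-N^{-\alpha-1}$ we have $\Phi_x(S,\beta)\le K\log N$ for all $x\in Z$. Condition on such a set $S$. This does not change the law of the amplitudes.

Fix $D$ and $T$, and put $k=|D|\ge1$. Let $T_0$ be a maximal subset of $T$ whose points satisfy $d(y,z)>2C_0/\gamma$ for $y\ne z$. By (4), $|T_0|\ge2\kappa|T|$ for a constant $\kappa\in(0,1/4]$. Lemma 2.1(iii) gives $\Phi_x(T_0,2\gamma)\le C$. Using (6) and multiplying by $\psi_x$, we obtain for each $x\in D$ a Lagrange polynomial $F_x\in\mathbb P_L$ of $S\cup T_0$ at $x$ with $|F_x|\le CN^K|\psi_x|$. We choose these polynomials without reference to the amplitudes.

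Let $V\subset\mathbb R^D$ be spanned by the vectors $(F_x(y))_{x\in D}$ for $y\in T\setminus T_0$. Its dimension satisfies

$$k':=\dim V\le(1-2\kappa)|T|\le(1-\kappa)k.$$

In a basis matrix of $V$, select $k'$ rows whose determinant has maximal modulus. By Cramer's rule, every other coordinate is, on $V$, a linear combination of the selected ones with coefficients in $[-1,1]$. Suppose that $v_D$ is within distance $t$ of $V$ in the maximum norm. Then each unselected coordinate of $v_D$ lies in an interval of length at most $2Nt$ determined by the selected coordinates. If $2MNt\le1$, this has probability at most $(2MNt)^{\kappa k}$.

Since $|T|\le2k$, there are at most $(N+1)^{3k}$ pairs $(D,T)$ with $|D|=k$. Define $t$ by $(2MNt)^\kappa=N^{-\alpha-5}$ and sum over $k\ge1$. Except with probability $N^{-\alpha-1}$, the distance from $v_D$ to $V$ exceeds $t$ for every pair.

By duality there is then $z\in\mathbb R^D$ with $z\perp V$, $z^Tv_D=1$, and $\|z\|_1\le1/t$. Let $F=\sum_{x\in D}z_xF_x$. It equals $z$ on $D$ and vanishes on $T_0\cup(S\setminus D)$ by construction. It vanishes on $T\setminus T_0$ because $z\perp V$. Since $1/t$ is bounded by a fixed power of $N$, (14) follows. ∎

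**Theorem 4.2.** *Let Assumptions* 1.1 *and* 1.2 *hold, and let $\alpha>0$. There are $K$ and $L_0$, depending only on $\nu,\varepsilon,M,\alpha$, such that for $L\ge L_0$ the following holds with probability at least $1-L^{-\alpha}$. Whenever*

$$0<q\le\frac1{K\log L},\qquad\|\eta\|_2\le\sigma\le L^{-K},$$

*every global minimizer $\hat v$ of* (2) *satisfies $\|\hat v-v\|_2\le L^K\sigma$. In particular, $v$ is the unique global minimizer when $\sigma=0$.*

*Proof.* Apply Theorem 3.4 and Lemma 4.1 with $Z=\mathcal X$, $N=n$, and $\psi_x\equiv1$. If $\Lambda\ge n$ is a sufficiently large fixed power of $L$, the following hold with probability at least $1-L^{-\alpha}$:

- $\Lambda^{-1}\le|v_x|\le\Lambda$ for all $x\in J$;
- at each $x\in J$, the set $J$ has a Lagrange polynomial $f_x\in\mathbb P_{\beta L}$ with $\|f_x\|_\infty\le\Lambda/(8n)$;
- the polynomials in (14) exist and satisfy $\|F\|_\infty\le\Lambda/(8n)$.

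Let $h=\hat v-v$ and $\tau_0=2\sqrt n\,\sigma$. By (5), $|\langle h,f\rangle|\le\tau_0\|f\|_\infty$ for $f\in\mathbb P_L$. We take $K$ large enough that $\Lambda^3\tau_0\le1$. For $\tau\ge0$, put $T(\tau)=\{y\notin J:|h_y|>\tau\}$.

We first claim that, for a constant $C_1=C_1(\nu,\varepsilon)$,

$$|\{x\in J:|h_x|>\Lambda\tau\}|\le C_1|T(\tau)|\qquad(\tau\ge\tau_0). \tag{15}$$

By Lemma 2.2 with $\theta=1/2$, all but $C_1|T(\tau)|$ nodes $x$ admit $g_x\in\mathbb P_{\gamma L}$ with $g_x(x)=1$, $g_x=0$ on $T(\tau)$, and $\|g_x\|_\infty\le2$. For such $x\in J$, testing $h$ against $f_xg_x$ gives $|h_x|\le(\tau_0+n\tau)\Lambda/(4n)\le\Lambda\tau$. This proves (15).

Next, the set $D=\{x\in J:|\hat v_x|\le1/\Lambda\}$ satisfies

$$|D|\le(1-\kappa)|T(1/\Lambda)|. \tag{16}$$

Otherwise take $F$ from (14) for these two sets, so that $\langle v,F\rangle=1$. We have $|\hat v_y|\le1/\Lambda$ at every node where $F(y)\ne0$, so $|\langle\hat v,F\rangle|\le1/8$. Also $|\langle h,F\rangle|\le1/8$, which is a contradiction.

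Now put

$$\Sigma=\sum_{y\notin J}|h_y|^q,\qquad\Delta_x=|v_x|^q-|\hat v_x|^q,\qquad\theta=q\log\Lambda.$$

By increasing $K$ we can make $\theta$ smaller than any given constant, and we assume $\theta\le1$. Since $v$ is feasible, optimality gives $\Sigma\le\sum_{x\in J}\Delta_x$. By (16),

$$\sum_{x\in D}\Delta_x\le e^\theta|D|\le(1-\kappa)e^{2\theta}\Sigma.$$

For $x\in J\setminus D$, both $|v_x|$ and $|\hat v_x|$ are at least $1/\Lambda$. Hence $\Delta_x\le e^\theta-e^{-\theta}\le3\theta$, and $\Delta_x\le q\Lambda|h_x|$ by the mean value theorem. Thus

$$\Delta_x\le3\theta\min\{1,\Lambda|h_x|\}\le3\theta e^\theta|h_x|^q.$$

Let $J'=\{x\in J:|h_x|>\Lambda\tau_0\}$. By (15) and monotonicity, $|\{x\in J':|h_x|>\Lambda\tau\}|\le C_1|T(\tau)|$ for every $\tau>0$. Integrating against $q\tau^{q-1}d\tau$ gives $\sum_{x\in J'}|h_x|^q\le C_1e^\theta\Sigma$. Each remaining node of $J\setminus D$ has $\Delta_x\le3\theta\Lambda^2\tau_0$. Altogether,

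$$\Sigma\le e^{2\theta}(1-\kappa+3C_1\theta)\Sigma+3\theta n\Lambda^2\tau_0.$$

For small $\theta$, the coefficient of $\Sigma$ on the right is at most $1-\kappa/2$, and $6\theta\le\kappa$. Then $\Sigma\le\Lambda^3\tau_0\le1$. Consequently $|h_y|\le|h_y|^q\le\Lambda^3\tau_0$ for $y\notin J$. So $T(\Lambda^3\tau_0)$ is empty, and (15) gives $|h_x|\le\Lambda^4\tau_0$ on $J$. We conclude that $\|h\|_2\le2n\Lambda^4\sigma\le L^K\sigma$. ∎

*Remark 4.1.* Let $s\le(1-\varepsilon)m$ be an integer. If each node is selected with probability $s/n$, the event $|J|=s$ has probability at least $1/(n+1)$, and conditioning on it makes $J$ uniform among sets of size $s$. Replacing $\alpha$ by $\alpha+3$ therefore proves Theorem 4.2, and also Theorem 5.2 below, for such supports. Conversely, if $|J|>m$, then $J$ supports a nonzero vector in the null space of $A$. The data then fail to determine the amplitudes even when $J$ is known.

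## 5. A polynomial time algorithm.

The algorithm first decides each node by a nonconvex problem with a bounded number of discrete choices. It then finds the missed spikes by an algebraic test. This two-stage structure follows concatenated decoding [11]. The test is a stable form of error location by products of polynomials, as in Prony's method [15] and in [21, 23].

**Algorithm 5.1.** *Choose an integer $\rho$ and a number $\Lambda$. Let $R=\rho^2$ and $\zeta=1-\kappa/2$, with $\kappa$ from Lemma* 4.1. *For $x\in\mathcal X$ and $S\subset\mathcal X$, let*

$$\operatorname{wt}_x(S)=\sum_{j=0}^\rho\zeta^j\,|S\cap B(x,j\rho)|.$$

1. *For each node $x$, solve*

$$\begin{aligned}\min\quad&\operatorname{wt}_x(\operatorname{supp}u)\\ \text{s.t.}\quad&\|Au-c\|_\infty\le L^{-3},\qquad|u_y|\le\max\{R,d(x,y)\}^3\quad(y\in\mathcal X).\end{aligned} \tag{17}$$

   *Put $x$ in $J_1$ if the problem is feasible and the minimizer found has $u_x\ne0$.*

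2. *For each $x\notin J_1$, look for $g\in\mathbb P_{2\gamma L}$ with $\|\hat g\|_\infty\le\Lambda$, and a vector $z$ supported in $J_1$ with $\|z\|_\infty\le\Lambda^2$, such that*

$$g(x)\ge\tfrac12,\qquad|\langle A^Tc,ge_i\rangle-\langle z,e_i\rangle|\le\Lambda^{-3}\quad\text{for all }e_i\in\mathbb P_{(1-2\gamma)L}. \tag{18}$$

   *Put $x$ in $J_2$ if no such pair exists.*

3. *Return a vector $\hat v$ that minimizes $\|Au-c\|_2$ among vectors $u$ supported in $J_1\cup J_2$.*

The objective in (17) depends only on $\operatorname{supp}u\cap B(x,R)$. The problem can therefore be solved by testing one linear system of inequalities for each subset of $B(x,R)$. For fixed $\rho$, the whole algorithm consists of $O(L^2)$ linear feasibility problems, each with $O(L^2)$ variables and constraints, and one least squares problem.

**Lemma 5.1.** *There are $\rho$ and $L_0$, depending only on $\nu,\varepsilon,M$, such that the following holds for $L\ge L_0$. On an enlarged probability space there are random sets $E_1$ and $E_2$, each $R$-local and satisfying $P(x\in E_i)\le\gamma^2p_*/2$ for all nodes $x$, such that*

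$$J\mathbin\triangle J_1\subset E_1\cup E_2\qquad\text{for every }\eta\text{ with }\|\eta\|_2\le L^{-3}.$$

*Proof.* Write $p_0=\gamma^2p_*/2$, which is bounded below by (4). We choose $\rho$ large first, and then $L$.

For each node $x$, apply Lemma 4.1 with $Z=B(x,R)$, $N=\rho^5$, $\alpha=1$, and the polynomials $\psi_{z,\rho}$, $z\in Z$. Let $E_1$ be the set of $x$ for which its conclusion fails. That conclusion involves only the entries of $v$ in $B(x,R)$. Thus $E_1$ is $R$-local, and $P(x\in E_1)\le\rho^{-5}\le p_0$.

The set $E_2$ accounts for large amplitudes. By (4), $\sum_y(1+d(y,z))^{-3}\le C_2$ for every node $z$. Let $T^y$, $y\in\mathcal X$, be independent random sets, where $T^y$ contains each node $z$ independently with probability $p_0C_2^{-1}(1+d(y,z))^{-3}$. Their union $E_2$ contains the nodes independently, each with probability at most $p_0$. For every integer $t>R$,

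$$P\big(B(y,t)\subset T^y\big)\ge e^{-Ct^2\log t}\ge Me^{-(t-1)^3/M}\ge P\big(\lceil|v_y|^{1/3}\rceil\ge t\big).$$

Both families of events are nested in $t$. We can therefore couple $T^y$ with $v_y$, independently for different $y$, so that $B(y,|v_y|^{1/3})\subset T^y$ whenever $|v_y|>R^3$. With this coupling, $v$ is feasible for (17) at every $x\notin E_2$.

Now let $x\notin E_1\cup E_2$, and let $u$ minimize (17). Put

$$D=J\setminus\operatorname{supp}u,\qquad T=\operatorname{supp}u\setminus J,\qquad B_j=B(x,j\rho).$$

We claim that

$$|D\cap B_j|\le(1-\kappa)|T\cap B_{j+1}|\qquad(0\le j<\rho). \tag{19}$$

If not, take $F$ from (14) for the sets $D\cap B_j$ and $T\cap B_{j+1}$. Then

$$\sum_{y\in B_{j+1}}(v_y-u_y)F(y)=1.$$

For $y\notin B_{j+1}$ and $z\in B_j$ we have $d(y,z)>\rho$, and hence $\max\{R,d(x,y)\}\le R+d(y,z)\le2\rho\,d(y,z)$. The bounds in (17), (14), and (8) give

$$\sum_{y\notin B_{j+1}}|v_y-u_y|\,|F(y)|\le16\rho^3N^{K_1+1}e^{-\gamma\rho/5}\le\tfrac14,$$

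since $K_1$ does not depend on $\rho$. Thus $\langle v-u,F\rangle\ge3/4$. But (5) gives $|\langle v-u,F\rangle|\le2\sqrt{nm}\,L^{-3}N^{K_1}\le1/4$ for large $L$. This contradiction proves (19).

Multiply (19) by $\zeta^j$ and sum over $j$. Since $1-\kappa\le\zeta^2$, we get

$$\operatorname{wt}_x(D)\le\zeta\operatorname{wt}_x(T)+\zeta^\rho N.$$

Optimality of $u$ gives $\operatorname{wt}_x(T)\le\operatorname{wt}_x(D)$. Both weights are therefore at most $2\zeta^\rho\rho^5/\kappa<1$. Any set containing $x$ has weight at least 1, so $x\notin D\cup T$. Hence $x\in J_1$ if and only if $x\in J$. ∎

**Theorem 5.2.** *Let Assumptions* 1.1 *and* 1.2 *hold, and let $\alpha>0$. There are $\rho,K_2,K,L_0$, depending only on $\nu,\varepsilon,M,\alpha$, such that for $L\ge L_0$ the following holds with probability at least $1-L^{-\alpha}$. Whenever $\|\eta\|_2\le\sigma\le L^{-K}$, the output of Algorithm* 5.1 *with $\Lambda=L^{K_2}$ satisfies $\|\hat v-v\|_2\le L^K\sigma$.*

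*Proof.* Take $\rho$ from Lemma 5.1, and let $E=E_1\cup E_2$. Apply Theorem 3.4 with $Z=\mathcal X$ to $J$ in degree $\beta L$, and to each of $E_1$ and $E_2$ in degree $\gamma L$. By (6), we can choose $K_2\geq3$ so that, with probability at least $1-L^{-\alpha}$,

$$\Phi_x(E,2\gamma)\le\log\Lambda,\qquad\Phi_x(J\cup E,1-2\gamma)\le\log\Lambda\qquad(x\in\mathcal X), \tag{20}$$

and $\Lambda^{-1}\le|v_x|\le\Lambda$ on $J$. Take $K\ge6K_2$.

Any $g$ allowed in Step 2 has $\|ge_i\|_2\le\|g\|_\infty\le m\Lambda$. Since $A(A^Tc-v)=\eta$, (5) gives

$$|\langle A^Tc,ge_i\rangle-\langle v,ge_i\rangle|\le\sqrt n\,m\Lambda\sigma\le\tfrac12\Lambda^{-3}. \tag{21}$$

Suppose first that $x\notin J\cup J_1$. Let $g$ be a Lagrange polynomial of $E$ at $x$ given by (20), and set $z_y=v_yg(y)$. As $J\setminus J_1\subset E$, the vector $z$ is supported in $J_1$. Also $\langle z,e_i\rangle=\langle v,ge_i\rangle$. By (21) the pair $(g,z)$ satisfies (18), so $x\notin J_2$.

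Suppose next that $x\in J\setminus J_1$ and that some allowed pair satisfies (18). Let $f$ be a Lagrange polynomial of $J\cup E$ at $x$ given by (20). It vanishes on $J_1$, and $\|\hat f\|_1\le\sqrt m\,\Lambda$. By (18) and (21),

$$\frac1{2\Lambda}\le|v_xg(x)|=|\langle v,gf\rangle-\langle z,f\rangle|\le2\sqrt m\,\Lambda^{-2}.$$

This is false for large $L$. Therefore $J_2=J\setminus J_1$, and $J\subset J_1\cup J_2\subset J\cup E$.

In Step 3, $A(\hat v-v)$ is an orthogonal projection of $\eta$, and $\hat v-v$ is supported in $J\cup E$. Testing against the Lagrange polynomials in (20) and using (5), we find $|\hat v_x-v_x|\le\sqrt n\,\Lambda\sigma$ for every $x$. Hence $\|\hat v-v\|_2\le n\Lambda\sigma\le L^K\sigma$. ∎

*Remark 5.1.* All unknowns in (17) and (18) are bounded by powers of $L$. The feasible points used in the proofs satisfy the constraints involving spherical harmonics with inverse polynomial slack. The coefficients may therefore be rounded to $O(\log L)$ bits, and the linear programs solved in polynomial time. By Theorems 4.2 and 5.2, when $\sigma=0$ and $q\le1/(K\log L)$, the algorithm computes the global minimizer of (2) with high probability.

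## 6. Fixed exponents and tensor product nodes.

The experiments in [6] compare $q<1$ with $q=1$, and designs with tensor product grids. We now prove an asymptotic counterpart of each comparison. In both, $a\in(0,1)$ is fixed and may be arbitrarily small, and $J$ contains each node independently with probability $am/n$.

**Proposition 6.1.** *Fix $q\in(0,1]$ and $b>0$. Let $\mathcal X$ satisfy Assumption* 1.1 *and be a $t$-design with $t\ge(2+b)L$. Let the amplitudes be independent standard Gaussians, and let $\sigma=0$. For large $L$, the probability that $v$ is a global minimizer of* (2) *is at most $e^{-L^2/C}$, where $C=C(\nu,a,b,q)$.*

*Proof.* Choose a nonzero smooth function $\chi\ge0$ with compact support in $(1,1+b)$. With $P_\ell$ the Legendre polynomials, let $\varphi_x$ be the multiple of

$$\sum_\ell\chi\Big(\frac{\ell+1/2}L\Big)(2\ell+1)P_\ell(x\cdot y)$$

that equals 1 at $y=x$. Then $|\varphi_x|\le1$, and the localization estimate of [20] gives $|\varphi_x(y)|\le C_k(1+d(x,y))^{-k}$ for every $k$. For large $L$, the polynomial $\varphi_x$ is orthogonal to $\mathbb P_L$ and has degree at most $t-L$. Its restriction $h$ to $\mathcal X$ therefore satisfies $Ah=0$.

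Let $x$ be a node, and choose a constant $R$ such that $\sum_{y\notin B(x,R)}|h_y|^q\le1/4$. By (4), the event

$$\sum_{y\in B(x,R)}|v_y-h_y|^q\le\tfrac14$$

has probability at least $1/C$. On this event $|v_x|^q\ge3/4$, so

$$\|v-h\|_q^q\le\tfrac12+\sum_{y\notin B(x,R)}|v_y|^q<\|v\|_q^q.$$

There are at least $L^2/C$ nodes $x$ for which the sets $B(x,R)$ are disjoint, and the corresponding events are independent. ∎

The tensor product grids of [6] have equally many nodes on each of $n_\theta$ circles of latitude. The polar angles are either equally spaced (`TP`) or given by Gauss–Legendre nodes (`GL`). With positive weights $w_x$ summing to $4\pi$, the measurement matrix is $A_{ix}=(w_x/4\pi)^{1/2}e_i(x)$.

**Proposition 6.2.** *Consider `TP` or `GL` grids with $n\ge m$ and with $n_\theta\to\infty$ as $L\to\infty$. With probability tending to one, $J$ supports a vector $h$ with $\|h\|_2=1$ and $\|Ah\|_2\le e^{-L/C}$, where $C=C(a)$.*

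*Proof.* Put $\theta=a/500$ and $k=\lceil11\theta L\rceil$. For both grids the polar angles become equidistributed in $[0,\pi]$. With probability tending to one, the polar cap of radius $\theta$ therefore contains at least $a\theta L^2/4>k^2$ points of $J$.

Write the points of this cap as $(\sin s\cos t,\sin t,\cos s\cos t)$ with $|s|,|t|\le\theta$. There is a unit vector $h$, supported on the points of $J$ in the cap, such that $(\sqrt{w_x}\,h_x)$ annihilates all polynomials in $(s,t)$ of total degree less than $k$.

Each $f\in\mathbb P_L$ is a trigonometric polynomial of degree at most $L$ in each of $s$ and $t$. By Bernstein's inequality, its Taylor remainder of order $k$ on the cap is at most

$$\frac{(2\theta L)^k}{k!}\|f\|_\infty\le2^{-k}\sqrt m\,\|f\|_2.$$

Since $\sum_x(w_x/4\pi)^{1/2}|h_x|\le1$, it follows that $\|Ah\|_2\le2^{-k}\sqrt m$. ∎

On these grids the signals $v$ and $v+h$ are thus indistinguishable under exponentially small noise, even when $J$ is known. The cause is that a uniformly random set of nodes is overcrowded near the poles.

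## 7. Concluding remarks.

On every spherical $2L$-design with separation at least $\nu/L$, random signals satisfying Assumption 1.2 can be recovered up to the counting limit of one spike per Fourier coefficient. Both $\ell_q$ minimization with $q$ a small multiple of $1/\log L$ and a polynomial time algorithm reach this limit, with polynomial amplification of small noise.

The results do not give useful constants at the small degrees used in [6]. We have not determined the best exponent $K$ in (3), or the largest admissible $q$ as a function of $L$. It also remains open whether reweighted $\ell_1$ or penalty methods reach the same threshold.
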